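\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Critical Gain of Integrate-and-Fire Networks with Gaussian Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
\noindent
Send-on-delta and integrate-and-fire sampling are coarsely Lipschitz with respect to Weyl's discrepancy. We determine how much feedback this property tolerates. The setting is a network of $n$ integrate-and-fire neurons with one-sided thresholds, reset by subtraction, instantaneous synapses and no self-connections, driven by arbitrary continuous inputs. Let the weights be independent centered Gaussians of variance $g^2/n$, with $g\le1$. With probability tending to one, the network is coarsely Lipschitz if $g\le c/\sqrt{\log\log n}$, and it is not if $g\ge C/\sqrt{\log\log n}$. The Lipschitz constant depends on $n$, but not on the threshold or the time horizon. For general weights, the largest spectral norm that guarantees the property is of order $1/\log n$.

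\section{Introduction}

Does the metric structure of threshold-based sampling survive when the samplers are connected in a recurrent network?

For a single sampler this structure is understood. Send-on-delta sampling is a quasi-isometry if event sequences are compared in Weyl's discrepancy norm $\|.\|_D$~\cite{MN14}, and Moser~\cite{Moser18} studies the sense in which this norm is the only possible choice. The half of the quasi-isometry relation that controls the propagation of errors is the coarse Lipschitz bound
\begin{equation}\label{eq:robust}
\|\eta-\eta'\|_D\le A\,\big(\|f-f'\|_\infty+\vartheta\big).
\end{equation}
Here $f,f'$ are integrated inputs, $\eta,\eta'$ are the resulting event sequences, and $A$ is independent of the threshold $\vartheta$ and the time horizon. For neurons that fire only at an upper threshold, this is the only half that can hold, since decreasing inputs produce no events. We call a network {\it robust} if it satisfies (\ref{eq:robust}) for all continuous inputs.

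We study $n$ integrate-and-fire (IF) neurons with reset by subtraction, coupled instantaneously through a matrix $W$ with zero diagonal. In the standard random model~\cite{SCS88} the off-diagonal weights are independent $N(0,g^2/n)$ variables, and $g$ is called the gain. Our answer has two parts. No fixed gain $g\in(0,1]$ is small enough to make large networks robust. But a gain that decays extremely slowly is small enough. The transition takes place at
\[
g\asymp\frac1{\sqrt{\log\log n}},
\]
see Theorem~\ref{th:main}. The same method shows that every network with spectral norm $\|W\|\le c/\log n$ is robust, and that this order is optimal, see Theorem~\ref{th:det}.

These are worst-case statements, with no restriction on the amplitude or speed of the inputs. Our bound on $A$ is $n^{O(n)}$, so the results decide whether errors stay bounded, not whether they stay small.

Section~\ref{s:motivation} discusses earlier work, and Section~\ref{s:notation} introduces the model and the Gaussian tools. Section~\ref{s:char} reduces robustness to a linear problem. Sections~\ref{s:finite} and~\ref{s:infinite} treat the two sides of the transition, and Section~\ref{s:main} combines them.

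\section{Motivation}\label{s:motivation}

Moser and Lunglmayr~\cite{ML23} extended discrepancy bounds from samplers to feed-forward spiking networks by composing estimates layer by layer. Average-case stability of random layered networks is studied in~\cite{ADK25}.

With feedback, the usual guarantees discard the signs of the weights. Oh and Lee~\cite{OL26} bound the tracking error of recurrent discrete-time networks when the $\ell_\infty$ operator norm of the normalized weights is below one. Our model is a quantized Skorokhod problem in the orthant. There the standard explicit condition, which goes back to Harrison and Reiman~\cite{HR81}, is that $(|W_{ij}|)$ has spectral radius below one. Atar~\cite{Atar26} uses it for random weights of size $1/n$. It is also the exact condition for asynchronous iterations with arbitrary delays~\cite{CM69}. For Gaussian weights these conditions cover only $g=O(n^{-1/2})$. The geometric criteria of~\cite{DI91,KV01} respect signs, but they require an invariant convex body or a suitable norm. Delay-free iterations with nearly symmetric matrices are treated in~\cite{Koz91}.

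Rate models suggest a very different answer. The solution of $z=\max\{Wz+f,0\}$ is a Lipschitz function of $f$ as soon as $\|W\|<1$, which allows any fixed $g<1/2$. Theorem~\ref{th:main} shows that this prediction is wrong for spiking networks, but only by an iterated logarithm.

The reason is as follows. An inhibited neuron reports changes in its input late, and the external signal decides how late. A neuron can be held silent during just those periods in which its incoming and outgoing weights happen to be correlated. There are about $\log n$ time scales to choose from, and the best choice gains a factor $\log\log n$ over two synapses. Selection among scales also causes the $\log\log n$ in the square variation of a random walk~\cite{Qian98}, and we borrow that idea in Lemma~\ref{lem:partition}. The harder task is to show that no strategy does better.

Several other ideas have classical sources. The convex set in Proposition~\ref{prop:char} is the discrete counterpart of the one of Dupuis and Ishii~\cite{DI91}. The induction over active coordinates in Lemma~\ref{lem:rounds} is familiar from infinite matrix products, cf.~\cite{VEB00}. Section~\ref{ss:dyadic} combines the Rademacher--Menshov decomposition with a grouping of oscillations by size suggested by the spaces of Pisier and Xu~\cite{PX87}. Section~\ref{ss:example} uses the triangular truncation of the Hilbert matrix~\cite{KP70}.

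\section{Mathematical Notation and Prerequisites}\label{s:notation}

We write $|x|$ for the Euclidean norm of a vector and $|I|$ for the length of an interval. For matrices, $\|.\|$ is the spectral norm and $\|.\|_F$ the Frobenius norm. $\|f\|_\infty$ is the supremum over time and components. The letters $c,C$ denote positive absolute constants that may change from line to line. {\it With high probability} means with probability tending to one as $n\to\infty$. Standard inequalities are quoted as (A1)--(A5) from Appendix A.

\subsection{Integrate-and-Fire Networks}\label{ss:model}

Let $W\in\R^{n\times n}$ have zero diagonal, and let $\vartheta,T>0$. An input is a continuous $f:[0,T]\to\R^n$ with $f(0)=0$. Let $N_i(t)$ be $\vartheta$ times the number of events of neuron $i$ up to time $t$. The potentials are
\[
v=f+WN-N .
\]
Whenever some $v_i\ge\vartheta$, one such neuron fires, that is, $N_i$ increases by $\vartheta$. This is repeated at the same instant until all potentials are below $\vartheta$. Any evolution obtained in this way is a {\it run}; we do not prescribe the order within a cascade. The event sequence $\eta_i$ consists of the jumps of $N_i$, and
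\[
\|\eta\|_D=\max_i\sup_{[a,b]}\Big|\sum_{t\in[a,b]}\eta_i(t)\Big| .
\]
Thus $\|N-N'\|_\infty\le\|\eta-\eta'\|_D\le2\|N-N'\|_\infty$.

We call $W$ {\it robust} if all runs have finitely many events and (\ref{eq:robust}) holds for all pairs of runs, with $A$ depending only on $W$. We call $W$ {\it fragile} if there is a constant $B=B(W)$ with the following property. For all $\vartheta,T,R>0$ there are two inputs, each with a unique run and finitely many events, such that
\[
\|f-f'\|_\infty\le B\vartheta,\qquad\|\eta-\eta'\|_D\ge R\vartheta .
\]
In this case (\ref{eq:robust}) fails even if its right side is replaced by an arbitrary non-decreasing function of $\|f-f'\|_\infty$.

\subsection{Gaussian Sums over Walks}

Let $G$ be an $n\times n$ matrix of independent $N(0,1/n)$ variables. {\it Gaussian weights of gain $g$} are $W_{ij}=gG_{ij}$ for $i\ne j$, and $W_{ii}=0$.

For a walk $w=(j_0,\dots,j_D)$ in $\{1,\dots,n\}$ put $G(w)=\prod_{k=1}^DG_{j_kj_{k-1}}$. For deterministic coefficients $\chi$ put $G[\chi]=\sum_w\chi(w)G(w)$. Every monomial in the entries of $G$ has non-negative expectation. Hence, for even $q$,
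\begin{equation}\label{eq:dom}
|\chi|\le\chi'\quad\Longrightarrow\quad\|G[\chi]\|_{L^q}\le\|G[\chi']\|_{L^q}.
\end{equation}

\begin{lemma}\label{lem:walk}
Let $1\le D\le n$.
\begin{itemize}
\item[i)] $\E\ip{y}{G^Dx}^2\le C^D|x|^2|y|^2/n$ for all $x,y\in\R^n$.
\item[ii)] Let $A_0,\dots,A_n$ be matrices with non-negative entries and $\|A_j\|_F\le1$. If $|\chi(w)|\le A_0(j_D,j_0)+\sum_{k=1}^{D-1}A_{j_k}(j_D,j_0)$ for all $w$, then
\[
\Prob\big(|G[\chi]|>(C\sqrt\lambda)^D\big)\le e^{-\lambda n}\qquad(\lambda\ge1).
\]
\end{itemize}
\end{lemma}

\noindent Proof.
Gaussian integration by parts and (A1) give
\begin{equation}\label{eq:trace}
0\le\E\operatorname{tr}G^D=\frac1n\sum_{k=0}^{D-2}\E\operatorname{tr}\big(G^k(G^{D-2-k})^{\top}\big)\le C^D .
\end{equation}
By orthogonal invariance $\E G^D$ is a multiple of the identity, so its norm is at most $C^D/n$. The derivative of $G\mapsto G^D$ has norm at most $D\|G\|^{D-1}$ with respect to $\|.\|_F$. Now (A2) with $q=2$ gives i).

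For ii), choose an even $q$ with $\lambda n\le qD\le3\lambda n$. By Markov's inequality it suffices to show $\|G[\chi]\|_{L^q}\le(C\sqrt\lambda)^D$. For $D=1$ the sum is Gaussian with variance at most $1/n$. For $D\ge2$, by (\ref{eq:dom}) it suffices to prove this bound for
\[
F=\sum_j\ip{X_j}{A_jZ_j},
\]
where $Z_j$ is row $j$ of $G^k$, $X_j$ is column $j$ of $G^l$, $k+l=D$ and $k,l\ge1$. The term with $A_0$ is the case in which all $A_j$ coincide.

The expectation of $(G^l)_{ij}(G^k)_{ji'}$ is non-negative. It vanishes for $i\ne i'$, as one sees by changing the sign of row and column $i$ of $G$. Therefore $0\le\E F\le\E\operatorname{tr}G^D\le C^D$. Moreover,
\[
|\nabla F|\le l\|G\|^{l-1}Y+k\|G\|^{k-1}Y',
\]
where $Y^2=\sum_j|A_jZ_j|^2$ and $Y'^2=\sum_j|A_j^\top X_j|^2$. Part i) gives $\E Y^2\le C^k$, and $|\nabla Y|\le k\|G\|^{k-1}$. By (A1) and (A2), $\|Y\|_{L^{2q}}\le(C\sqrt\lambda)^k$. Likewise $\|Y'\|_{L^{2q}}\le(C\sqrt\lambda)^l$. Applying (A2) to $F$, with H\"older's inequality and (A1), finishes the proof. $\Box$

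\medskip
For large $n$ put
\[
L=\lceil5\log_2n\rceil+1,\qquad D_0=\lceil\log L\rceil,\qquad\theta_{D,s}=\big(Cg\sqrt{s+2D_0}\big)^D .
\]
Call a family of vectors $x_{\ell\nu}\in\R^n$, $1\le\ell\le L$, $1\le\nu\le2^s$, {\it thin} if all $|x_{\ell\nu}|\le1$, there are at most $n$ non-zero entries in total, and for fixed $\ell$ each coordinate is non-zero for at most eight values of $\nu$.

\begin{lemma}\label{lem:uniform}
For Gaussian weights, the following holds with high probability. Let $1\le D\le D_0$ and $s\ge0$ be integers, let $\Pi_0\ge\dots\ge\Pi_L$ be any coordinate projections, and put $M_\ell=(W\Pi_\ell)^{D-1}W$. Then all thin families $(x_{\ell\nu})$, $(y_{\ell\nu})$ satisfy
\begin{gather}
\Big(\sum_i\max_{\ell,\nu}(M_\ell x_{\ell\nu})_i^2\Big)^{1/2}\le\theta_{D,s},\label{eq:R1}\\
\Big|\sum_{\ell,\nu}\ip{y_{\ell\nu}}{(M_\ell-M_{\ell-1})x_{\ell\nu}}\Big|\le2^{s/2}\theta_{D,s},\label{eq:R2}
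\end{gather}
and (\ref{eq:R1}) also holds with $M_\ell^\top$ in place of $M_\ell$.
\end{lemma}

\noindent Proof.
The left side of (\ref{eq:R1}) is the maximum of $\sum_iy_i(M_{\ell(i)}x_{\ell(i)\nu(i)})_i$ over $|y|\le1$ and all choices $\ell(i),\nu(i)$. This form and the one in (\ref{eq:R2}) are affine in each entry of each vector. Round the modulus of each non-zero entry up to the set $\{1,2^{-1},\dots,2^{-L}\}$. For suitable signs, the modulus of the form does not decrease. The rounded vectors have norm at most $3$.

There are at most $(L+2)^n$ chains of projections, $(L2^s)^n$ choices of $\ell(.),\nu(.)$, and $(eL2^s)^n$ supports of a thin family. So for given $D,s$ only $\exp(Cn(s+2D_0))$ rounded forms occur. Each equals $g^DG[\chi]$ for some $\chi$.

In the first case $|\chi(w)|\le|y_{j_D}|\,|x_{\ell(j_D)\nu(j_D)}(j_0)|$. As a matrix in $(j_D,j_0)$, this bound has Frobenius norm at most $9$.

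In the second case a walk contributes only at the first $\ell$ for which one of its inner vertices is absent from $\Pi_\ell$. Let $\ell(j)$ be the first index at which $j$ is absent. Then
\[
|\chi(w)|\le\sum_{k=1}^{D-1}B_{\ell(j_k)}(j_D,j_0),\qquad B_\ell(i,j)=\sum_\nu|y_{\ell\nu}(i)|\,|x_{\ell\nu}(j)|,
\]
with $B_\ell=0$ unless $1\le\ell\le L$. Each entry of $B_\ell$ has at most eight non-zero terms, so $\|B_\ell\|_F^2\le8\sum_\nu|y_{\ell\nu}|^2|x_{\ell\nu}|^2\le C2^s$.

Apply Lemma~\ref{lem:walk} with $\lambda$ a large multiple of $s+2D_0$, and sum over all forms and all $D,s$. The transposed statement follows because $W^\top$ has the law of $W$. $\Box$

\section{Characterization of Robust Networks}\label{s:char}

To {\it update} neuron $i$ with {\it error} $\beta$ in a state $u\in\R^n$ means to replace $u_i$ by $(Wu)_i+\beta$. If no error is mentioned, then $\beta=0$. Let $\mathcal R$ be the set of states reachable from $0$ by finitely many updates with errors $|\beta|\le1$, and put
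\[
\kappa(W)=\sup_{u\in\mathcal R}|u| .
\]
Thus $\kappa(W)$ is the worst-case error amplification of Gauss--Seidel relaxation for $\mathrm{Id}-W$ in arbitrary order.

\begin{proposition}\label{prop:char}
If $\kappa(W)<\infty$, then $W$ is robust with $A=2\kappa(W)$. Otherwise $W$ is fragile with $B=2+\max_i\sum_j|W_{ij}|$.
\end{proposition}

\noindent Proof.
Consider two runs, and put $z=N-N'$ and $\varepsilon=\|f-f'\|_\infty+\vartheta$. The set $\varepsilon\operatorname{conv}\mathcal R$ is invariant under updates with errors at most $\varepsilon$, since these maps are affine. At each instant, process the events of the first run before those of the second. Then, when a neuron fires in one run, its potential in the other is at most $\vartheta$.

If $i$ fires in the first run, then $v_i\ge v_i'$, and so
\[
z_i<z_i+\vartheta\le(Wz)_i+f_i-f_i'+\vartheta .
\]
The new $z$ therefore lies between the old $z$ and its update with error $f_i-f_i'+\vartheta$. Events of the second run are symmetric. Hence $z$ stays in $\varepsilon\operatorname{conv}\mathcal R$. If $\kappa(W)<\infty$, comparison with the silent run for $f'=0$ bounds the number of events, and (\ref{eq:robust}) follows.

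Conversely, let $0=u^0,u^1,\dots$ be a finite sequence of updates with errors at most $1$. Put $z^k=\vartheta\lfloor u^k\rfloor$, rounding each coordinate. We realize these vectors successively as $N-N'$. Let step $k$ update neuron $i$, and let $z^k_i-z^{k-1}_i=m\vartheta$, with $m\ge0$ by symmetry.

First lower all inputs of both runs by a large common amount. By lowering $f_i$ or $f_i'$ further, arrange that $f_i-f_i'=z_i^k-(Wz^{k-1})_i$. This number has modulus at most $B\vartheta$, and now $v_i-v_i'=m\vartheta$. Raise $f_i$ and $f_i'$ together until $v_i'=\vartheta/2$. Neuron $i$ fires $m$ isolated events in the first run and none in the second. All other neurons stay silent. Thus $N-N'=z^k$, and these vectors can be made arbitrarily large if $\kappa(W)=\infty$. $\Box$

\medskip
Leakage does not change the criterion. With leak rate $\alpha$, let $f$ be the leaky integral of the input current and $N_i(t)=\vartheta\sum_{t_k\le t}e^{-\alpha(t-t_k)}$. Measure the output error by $\|N-N'\|_\infty$, the leaky Alexiewicz norm of~\cite{ML23}. Between events $z$ shrinks toward $0$, so it stays in the convex set. For the converse, compress the construction in time until leakage changes the potentials by less than $\vartheta/2$, and keep the inputs low afterwards.

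Let $\mathcal P$ be the closed convex hull of all products of error-free updates, including the identity. This is a semigroup of matrices. Since $\mathcal R$ contains the coordinate vectors, $\mathcal P$ is bounded when $\kappa(W)<\infty$. Consequently,
\begin{equation}\label{eq:eig}
\text{an element of $\mathcal P$ has spectral radius above }1\quad\Longrightarrow\quad\kappa(W)=\infty .
\end{equation}

\subsection{Example}\label{ss:example}

Take three groups of $m=\lfloor n/3\rfloor$ neurons. Connect each group to the next, cyclically, by the matrix with entries $\gamma/(t-t')$ for $t\ne t'$ and zero diagonal. All other weights vanish. By (A4), $\|W\|\le\pi\gamma$.

Start with a vector $x$ on one group and zero elsewhere. For $t=1,\dots,m$, update neuron $t$ of this group, which sets it to zero, and then neuron $t$ of the next group. This leaves $-\gamma Ux$ on the next group, where $U_{tt'}=1/(t'-t)$ for $t'>t$ and $U_{tt'}=0$ otherwise. The order $t=m,\dots,1$ leaves $\gamma U^\top x$. Six alternating sweeps therefore map $x$ to $-(\gamma^2U^\top U)^3x$ on the original group.

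Testing on a constant vector gives $\|U\|\ge\log m-1$. For $\gamma=4/(\pi\log n)$ and large $n$, (\ref{eq:eig}) yields $\kappa(W)=\infty$, although $\|W\|\le4/\log n$.

\section{Weights with $\kappa(W)<\infty$}\label{s:finite}

In this section $n$ is large and $\|W\|\le1/8$.

\subsection{Hold Intervals}

Fix $b\in\R^n$ and neurons $i_2,\dots,i_P$. Let $u(0)=u(1)=0$. For $2\le p\le P$, obtain $u(p)$ from $u(p-1)$ by updating $i_p$ with error $b_{i_p}$. Put
\[
h(p)=Wu(p)+b\,1_{\{p\ge1\}},\qquad r=h-u .
\]
Extend $u,h,r$ to right-continuous step functions on $\R$, zero before $0$ and constant after $P$.

Count time $0$ as an update of every neuron. Then $r_j$ vanishes at each update time of $j$. These times cut $[0,\infty)$ into the {\it hold intervals} $H=[p,p')$ of $j$, the last of which is unbounded. The {\it amplitude} of $H$ is $a_H=\max_H|r_j|$. Summing over all neurons, put
\[
Q_k=\sum_{H:\ n^k\le a_H<n^{k+1}}a_H^2\qquad(k\in\mathbb Z).
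\]
Our goal is the estimate
\begin{equation}\label{eq:goal}
Q_k\le n^4|b|^2\quad\text{for all $k$, all $b$ and all update orders.}
\end{equation}

\begin{lemma}\label{lem:rounds}
If (\ref{eq:goal}) holds, then $\kappa(W)\le n^{10n}$.
\end{lemma}

\noindent Proof.
By (\ref{eq:goal}), all $a_H\le n^2|b|$, and at most $3n^4|b|^2/\lambda^2$ hold intervals have $a_H\ge\lambda$.

Consider error-free updates within a set $S$ of neurons, starting from $u^0\ne0$ supported on $S$. Let $\Pi_S$ be the projection onto $S$. Then $u-u^0$ follows the above process with $b=\Pi_S(Wu^0-u^0)$, and $\Pi_Sr=\Pi_S(Wu-u)$. We have $|b|\le2|u^0|$ and $|u|\le2|\Pi_Sr|$. In particular $|u|\le n^3|u^0|$ at all times.

Divide the sequence into {\it rounds}, each ending as soon as every neuron of $S$ has been updated in it. A hold interval of a neuron in $S$ contains at most one end of a round. For $\lambda=|u^0|/(4\sqrt n)$, at most $192n^5$ hold intervals have $a_H\ge\lambda$. So one of the first $n^6$ rounds ends with $|u|\le|u^0|/2$. By iteration, $|u|\le n^32^{-\lfloor k/n^6\rfloor}|u^0|$ once $k$ rounds are complete.

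Let $\kappa_m$ be the supremum of $|u|$ over the states of $\mathcal R$ reached using at most $m$ different neurons, so $\kappa_0=0$. Take a sequence using exactly $m$ neurons. By linearity, its state is the sum of the responses to the errors of the individual rounds. Before its last step, a round uses fewer than $m$ neurons. The response to its errors therefore has norm at most $2\kappa_{m-1}+1$ up to the end of that round, and then decays as above. Hence $\kappa_m\le(1+2n^9)(2\kappa_{m-1}+1)$, which proves the claim. $\Box$

\subsection{Decomposition in Time}\label{ss:dyadic}

To prove (\ref{eq:goal}), assume $b\ne0$ and scale $b$ by a power of $n$ so that $Q:=Q_0=\max_kQ_k$. Then $Q\ge1$.

For each hold interval $H=[p,p')$ of a neuron $j$ with $1\le a_H<n$, choose an integer $p_H\in H$, $p_H\le P$, with $|r_j(p_H)|=a_H$. Let $y_j=r_j(p_H)$ on the {\it test interval} $[p+\frac12,p_H+\frac12)$, to which we also assign the amplitude $a_H$. Let $y_j=0$ elsewhere. As $u_j$ is constant on $H$,
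\begin{equation}\label{eq:test}
Q=\sum_p\ip{y(p)}{h(p)-h(p-1)} .
\end{equation}

Call a hold interval {\it small} if $a_H<1/n$, {\it large} if $a_H\ge n^2$, and {\it medium} otherwise. Let $\mathcal E$ consist of two types of intervals, the test intervals and the medium hold intervals, each labelled by its neuron. Intervals of the same neuron and type are disjoint, and $\sum_{E\in\mathcal E}a_E^2\le4Q$.

Put a mass $a_E^2$ at each finite endpoint of each $E\in\mathcal E$. Reparametrize time by an increasing homeomorphism so that the {\it marked points} $0,\frac12,1,\dots,P+\frac12$ lie in $[0,17Q]$, and the distance between consecutive ones is at least the sum of their masses. From now on, lengths refer to this time scale. An interval containing two or more marked points carries a mass no greater than its length.

Let $\rho$ be the power of two with $\rho\le\min\{Q,n^5\}<2\rho$. We use the dyadic intervals $I=(\alpha_I,\beta_I]$ translated by some $\sigma\in[0,\rho)$. Write $\hat I$ for the parent of $I$ and $\Delta_Ih=h(\beta_I)-h(\alpha_I)$.

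The jumps of $y$ have distance at least $1$ from all other marked points. Thus (\ref{eq:test}) equals $\sum_{|I|=1}\ip{y(\alpha_I)}{\Delta_Ih}$. Telescoping such Riemann sums over the at most $L$ lengths $1,2,\dots,\rho$ gives
\begin{equation}\label{eq:riemann}
Q=\sum_{I\in\mathcal T\cup\mathcal I}\ip{y_I}{\Delta_Ih}.
\end{equation}
Here $\mathcal T$ consists of intervals of length $\rho$, with $y_I=y(\alpha_I)$. The family $\mathcal I$ consists of right children with $1\le|I|<\rho$, with $y_I=y(\alpha_I)-y(\alpha_{\hat I})$. In both families we keep only intervals with $y_I\ne0$ and $\Delta_Ih\ne0$.

For any dyadic $I$, let $\Pi_I$ project onto the neurons updated in $I$. Then $\Delta_Iu=\Pi_I(\Delta_Ih-\Delta_Ir)$, and therefore
\begin{equation}\label{eq:window}
\Delta_Ih=-M_I\Pi_I\Delta_Ir+(\mathrm{Id}-W\Pi_I)^{-1}b_I,\qquad M_I=\sum_{D\ge1}(W\Pi_I)^{D-1}W .
\end{equation}
Here $b_I=b$ if $b$ is switched on in $I$, and $b_I=0$ otherwise. A hold interval $H$ of $j$ contributes $(\Pi_I)_{jj}\Delta_I(r_j1_H)$ to $\Pi_I\Delta_Ir$. This has modulus at most $2a_H$. It is non-zero only if $H$ contains an endpoint of $I$ and $j$ is updated in $I$, in which case $I$ contains an endpoint of $H$. Let $x_I$ be the part of $\Pi_I\Delta_Ir$ due to the medium intervals.

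\begin{lemma}\label{lem:reduce}
For every $\sigma$, the sum $\Sigma=\sum_{I\in\mathcal I}\ip{y_I}{M_Ix_I}$ satisfies
\[
Q\le|\Sigma|+C\big(\|W\|+Ln^{-1/2}\big)Q+CLn^{3/2}|b| .
\]
In particular, $Q\le n^4|b|^2$ if $\|W\|\le c$ and $|\Sigma|\le Q/4$.
\end{lemma}

\noindent Proof.
Insert (\ref{eq:window}) into (\ref{eq:riemann}), and note that $\|M_I\|\le2\|W\|$. The family $\mathcal T$ has at most $CQ/\rho$ members. For each of them, $|y_I|^2$ and $|x_I|^2$ are at most $C\min\{Q,n^5\}\le C\rho$. Their medium terms thus add up to at most $C\|W\|Q$.

For each length, $\sum_I|y_I|\le CQ$. For $\mathcal T$ this follows from the bounds just given, and for $\mathcal I$ from the fact that $y$ has total variation at most $2Q$. The small intervals contribute a vector of norm at most $2n^{-1/2}$ to each $I$. Their total effect is at most $CLQn^{-1/2}$.

The amplitudes of the large intervals sum to at most $\sum_{k\ge2}Q_k/n^k\le2Q/n^2$. Each contributes to at most two $I$ per length, and $|y_I|\le2n^{3/2}$. Their effect is also at most $CLQn^{-1/2}$. Finally, $b_I\ne0$ for at most one $I$ per length.

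Under the additional assumptions we get $Q\le n^2|b|$, and $Q\le Q^2$. $\Box$

\medskip
For $I\in\mathcal I$, the vectors $y_I$ and $x_I$ are sums of contributions of intervals $E\in\mathcal E$. We record their common structure.
\begin{itemize}
\item[$(*)$] The contribution of $E$ lies in the coordinate of its neuron and has modulus at most $2a_E$. It vanishes unless $\hat I$ contains an endpoint of $E$ and $E$ contains one of the points $\alpha_I-|I|$, $\alpha_I$, $\alpha_I+|I|$.
\end{itemize}
At most three intervals per neuron and type contribute. Moreover, $\hat I$ contains a jump of $y$ and a jump of $h$, so its mass is at most $2|I|$. Hence
\begin{equation}\label{eq:holder}
\text{every partial sum of contributions to $I$ has norm at most }C|I|^{1/2}.
\end{equation}
It follows that
\begin{equation}\label{eq:crude}
\sum_{I\in\mathcal I}|y_I|\,|x_I|\le C\sum_{I\in\mathcal I}|I|\le CLQ .
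\end{equation}

\begin{proposition}\label{prop:det}
If $\|W\|\le c/\log n$, then $\kappa(W)\le n^{10n}$.
\end{proposition}

\noindent Proof.
By (\ref{eq:crude}), $|\Sigma|\le CL\|W\|Q\le Q/4$. Apply Lemmas~\ref{lem:reduce} and~\ref{lem:rounds}. $\Box$

\subsection{Gaussian Weights}

For Gaussian weights we replace the factor $L$ by $\sqrt{\log L}$. The key point is that the projections $\Pi_I$ decrease along the dyadic intervals containing a given time. Although the whole update order may be arbitrarily complicated, such a chain is covered by Lemma~\ref{lem:uniform}.

Let $I^{(s)}$ be the ancestor of $I$ of length $2^s|I|$. The {\it age} of $E$ at $I$ is the least integer $s\ge0$ with $|E|<2|I^{(s)}|$. It is infinite if $E$ is unbounded. Write $x_I^s$, $x_I^{>s}$, $x_I^{\ge s}$ for the parts of $x_I$ with the indicated ages, and likewise for $y_I$. For fixed $s$ define
\[
x^*_j(t)=\sum_{I\in\mathcal I:\ t\in I^{(s)}}|I^{(s)}|^{-1/2}\,|x_I^s(j)|,
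\]
and define $y^*$ in the same way.

\begin{lemma}\label{lem:bessel}
The translation $\sigma$ can be chosen so that, for every $s\ge0$,
\[
\int\big(|x^*(t)|^2+|y^*(t)|^2\big)\,dt\le CQ .
\]
\end{lemma}

\noindent Proof.
Fix a neuron and a type, so that the intervals $E$ are disjoint. We bound the squared $L^2$ norm of the corresponding coordinate by $C\sum_Ea_E^2$.

Let $s\ge1$. An interval $E$ of age $s$ has $|I^{(s)}|\le|E|<2|I^{(s)}|$. By $(*)$, it contributes to at most two $I$, and then has an endpoint in $I^{(s)}$. So the coordinate is at most $C\sum_Ea_E|E|^{-1/2}1_{3E}$, where $3E$ is the concentric interval of triple length. Now (A3) applies with $\Lambda=3$, for every $\sigma$.

Let $s=0$, and choose $\sigma$ uniformly in $[0,\rho)$. Let $t-U_\ell$ be the left endpoint of the dyadic interval of length $\ell\le\rho$ containing $t$. The joint law of the offsets $U_\ell$ does not depend on $t$. By $(*)$ and Fubini's theorem, it suffices to bound
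\[
\sum_\ell\ \sum_{E:\ |E|<2\ell}a_E\,\ell^{-1/2}\,1_{E+d_\ell}
\]
in $L^2$, for arbitrary fixed shifts $|d_\ell|\le2\ell$.

For an integer $k\ge0$, consider the terms with $2^{-k}\ell\le|E|<2^{1-k}\ell$, and those of their shifted intervals that lie in a given interval $K$. If $2^{k+1}|E|\le|K|$, then $E\subset3K$, so these have total length at most $3|K|$. The others belong to at most $k+3$ values of $\ell$, and they are disjoint for each value. By (A3), the terms of index $k$ have squared norm at most $C(k+6)2^{-k}\sum_Ea_E^2$. Summing the norms over $k$ proves the bound in expectation. After summing over neurons and types, we can fix one suitable $\sigma$. $\Box$

\begin{proposition}\label{prop:upper}
For Gaussian weights of gain $g\le c/\sqrt{\log\log n}$, with high probability $\kappa(W)\le n^{10n}$.
\end{proposition}

\noindent Proof.
Assume $\|W\|\le3g$ and the conclusion of Lemma~\ref{lem:uniform}. This event does not depend on $b$ or on the update order. Choose $\sigma$ as in Lemma~\ref{lem:bessel}. By (\ref{eq:crude}), the terms with $D>D_0$ in (\ref{eq:window}) contribute at most $CLQ\|W\|8^{-D_0}\le CgQ$ to $\Sigma$.

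Fix $D\le D_0$ and put $V_J=(W\Pi_J)^{D-1}W$. Telescoping $\ip{y_I^{\ge s}}{V_{I^{(s)}}x_I^{\ge s}}$ in $s$ gives
\begin{equation}\label{eq:ages}
\begin{split}
\ip{y_I}{V_Ix_I}=\sum_{s\ge0}\Big[&\ip{y_I^s}{V_Jx_I^{\ge s}}+\ip{y_I^{>s}}{V_Jx_I^s}\\
&+\ip{y_I^{>s}}{(V_J-V_{\hat J})x_I^{>s}}\Big],\qquad J=I^{(s)}.
\end{split}
\end{equation}
Test intervals lie in $[0,17Q]$. So only intervals $J$ that meet $[0,17Q]$ and have $1\le|J|\le17Q$ occur. Their union $\Omega$ has measure at most $CQ$.

For $s=0$, split off $\ip{y_I^0}{V_Ix_I^0}$ from the first term. Since $\sum_I|x_I^0|^2\le\int|x^*|^2$, and likewise for $y$, these pieces sum to at most $C\|W\|^DQ$ in modulus.

Now fix $s$. Call a vector {\it old} if it consists of contributions with $|E|\ge|J|$. The vectors $y_I^{>s}$ and $x_I^{>s}$ are old, and so is $x_I^{\ge s}$ for $s\ge1$. Thus each remaining term of the first two kinds in (\ref{eq:ages}) pairs an old vector with one of age $s$, and the third kind pairs two old vectors.

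We count the entries of the old vectors. Let $m_J$ be the number of $E\in\mathcal E$ that have $|E|\ge|J|$ and an endpoint in $\hat J$. There are at most four per neuron and type. By $(*)$, each contributes to at most two $I$ with $I^{(s)}=J$. For a dyadic interval $K$, summing over $J$ first gives
\[
\sum_{J\subseteq K}m_J|J|\le8\sum_{E\text{ with an endpoint in }\hat K}\min\{|E|,|K|\}\le Cn|K| .
\]
Put $\mu(t)=1+\frac2n\sum_{J\ni t}m_J$, where $J$ ranges over the intervals making up $\Omega$. Expanding the fourth power into nested quadruples of intervals and using the last bound four times yields
\begin{equation}\label{eq:mu}
\int_\Omega\mu^4\le CQ .
\end{equation}

In each term, insert $1=\int_J|J|^{-1}dt$ and divide both vectors by $|J|^{1/2}$. For fixed $t$, at most $L$ intervals $J\ni t$ occur. They are consecutive in the dyadic tree, their projections form a monotone chain, and each belongs to at most $2^s$ intervals $I$. By (\ref{eq:holder}), the normalized vectors have norm at most $C2^{-s/2}$. Splitting the entries into groups of at most $n$, we see that each family of normalized old vectors is $C2^{-s/2}$ times a sum of at most $\mu(t)$ thin families.

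Apply (\ref{eq:R1}) and its transposed form to the first two kinds of terms, and (\ref{eq:R2}) to the third. Their sum over $I\in\mathcal I$ has modulus at most
\[
C2^{-s/2}\theta_{D,s}\int_\Omega\big(\mu|y^*|+\mu|x^*|+\mu^2\big)\,dt\le C2^{-s/2}\theta_{D,s}\,Q,
\]
by Lemma~\ref{lem:bessel} and (\ref{eq:mu}). As $D\le D_0$, we have $\theta_{D,s}\le e^{s/4}\theta_{D,0}$, and $e^{1/4}<\sqrt2$. Summing over $s$ and $D$ gives
\[
|\Sigma|\le CgQ+CQ\sum_{D\ge1}\big(Cg\sqrt{D_0}\big)^D\le Q/4,
\]
because $D_0\le C\log\log n$. Lemmas~\ref{lem:reduce} and~\ref{lem:rounds} complete the proof. $\Box$

\section{Weights with $\kappa(W)=\infty$}\label{s:infinite}

We now reproduce the effect of Section~\ref{ss:example} inside a Gaussian network. Two small groups of neurons communicate through all the others, and each intermediate neuron is updated at times chosen from its own weights. The next lemma provides these times.

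\begin{lemma}\label{lem:partition}
Let $m=3^k$ with $k$ large, and let $\xi,\zeta$ be independent standard Gaussian vectors in $\R^m$. There is a partition of $\{1,\dots,m\}$ into blocks of consecutive integers, depending measurably on $(\xi,\zeta)$, such that the matrix
\[
K(t,t')=\E\big[\zeta_t\,\xi_{t'}\,1_{\{t'\text{ lies in an earlier block than }t\}}\big]
\]
satisfies $\|K\|\ge c\log k$.
\end{lemma}

\noindent Proof.
Consider the $k$ generations of triadic intervals $I$ with at least three elements, and write $|I|$ for the cardinality. Let $\varphi_I$ and $\psi_I$ be the unit vectors supported on $I$ whose values on its thirds are positive multiples of $(1,0,-1)$ and $(-1,2,-1)$. The variables $X_I=\ip{\xi}{\varphi_I}$ and $Z_I=\ip{\zeta}{\psi_I}$ are all independent and standard Gaussian.

Choose $\lambda$ with $\Prob(X_IZ_I\ge\lambda)=1/k$. This probability is at least $\Prob(X_I\ge\sqrt\lambda)^2$, so $\lambda\ge c\log k$. Call $I$ {\it good} if $X_IZ_I\ge\lambda$. The blocks are the maximal good intervals and the remaining singletons.

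Put $S(I)=\sum_{t'<t;\ t,t'\in I}\xi_{t'}\zeta_t$. The sum over all pairs $t'<t$ has mean zero, so
\[
\sum_{t,t'}K(t,t')=-\E\sum_{\text{blocks }I}S(I).
\]
Condition on all $X_J,Z_J$ with $J\supseteq I$. Then $\xi$ and $\zeta$ remain independent. Their conditional means on $I$ are $X_I\varphi_I+\mu$ and $Z_I\psi_I+\mu'$, where the constants $\mu,\mu'$ depend only on strict ancestors of $I$. These constants are conditional means of averages over $I$, so $\E\mu^2,\E\mu'^2\le1/|I|$.

Direct computation gives $\sum_{t'<t}\varphi_I(t')\psi_I(t)=|I|/(6\sqrt3)$. The terms with $X_I\mu'$ and $\mu Z_I$ have mean zero on the event that $I$ is a block, by the symmetry $(X_I,Z_I)\mapsto(-X_I,-Z_I)$. With probability at least $1/4$, no strict ancestor of $I$ is good. Therefore
\[
\E\big[S(I)1_{\{I\text{ is a block}\}}\big]\ge\frac{|I|}k\Big(\frac{\lambda}{24\sqrt3}-\frac12\Big).
\]
Summing over the $k$ generations gives $|\sum_{t,t'}K(t,t')|\ge cm\log k$. $\Box$

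\begin{proposition}\label{prop:lower}
For Gaussian weights of gain $C/\sqrt{\log\log n}\le g\le1$, with high probability $\kappa(W)=\infty$.
\end{proposition}

\noindent Proof.
We may assume that $g$ is at most a small absolute constant $g_0$. Otherwise restrict to the first $\lfloor ng_0^2/g^2\rfloor$ neurons, which form a Gaussian network with gain between $g_0/2$ and $g_0$. Thus $\|W\|\le1/8$ with high probability.

To {\it relax} a set $S$ of neurons means to replace their values by the solution of $\Pi_S(Wu-u)=0$, keeping the other coordinates fixed. This map belongs to $\mathcal P$. Indeed, the average of the updates in a non-empty $S$ is $u\mapsto u+\Pi_S(Wu-u)/\#S$, and its powers converge to the relaxation since $\|W\|<1$.

Let $k=\lfloor(\log n)/30\rfloor$ and $m=3^k$, so that $m^5=o(n^{1/4})$. The {\it core} consists of the neurons $t$ and $\bar t=m+t$ for $1\le t\le m$. The other neurons form the {\it bath}. Give each bath neuron $j$ the partition of Lemma~\ref{lem:partition} for $\xi_t=\sqrt n\,G_{jt}$ and $\zeta_t=\sqrt n\,G_{\bar tj}$.

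The {\it forward sweep} proceeds for $t=1,\dots,m$. It updates $t$, then updates $\bar t$, and then relaxes the set of bath neurons for which $t$ ends a block. At the end the whole bath is relaxed. The sweep therefore acts linearly on the states with relaxed bath, which are parametrized by their core coordinates $x\in\R^{2m}$. By superposition, the increments $\delta$ of these coordinates satisfy
\begin{equation}\label{eq:sweep}
x+\delta=\Gamma_0x+\Gamma\delta .
\end{equation}
Here $\Gamma_0(i,i')$ is the sum of the weights of all walks from $i'$ to $i$ with at least one edge and all inner vertices in the bath. The entry $\Gamma(i,i')$ is zero unless $i'$ is updated before $i$. In that case it is the effect on $(Wu)_i$, at the update of $i$, of a unit increment of $i'$ with the rest of the core held at zero.

To compute this effect, note that a bath neuron $j$ is zero until it is first relaxed after the increment. From then on it equals $(Wu)_j$, evaluated at its latest relaxation. Substitute this relation into itself repeatedly. The relaxation times along a walk are determined backwards, so $\Gamma(i,i')$ is a sum over the same walks with coefficients $0$ or $1$. These coefficients depend only on the partitions.

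Sort the walks with $\ell$ edges inside the bath by their monotone sequences of relaxation times. This gives at most $2^{\ell+m}$ products of copies of $W$ and coordinate projections, each of norm at most $8^{-\ell}$. The same count bounds the remainder of the substitution. So the expansion converges, and the terms with $\ell>n$ total at most $2^{-n}$.

For $1\le\ell\le n$, condition on all weights incident to the core. This fixes the coefficients. By (\ref{eq:dom}) and Lemma~\ref{lem:walk}~i), the walks with $\ell$ bath edges have conditional $L^2$ norm at most
\[
(Cg)^\ell n^{-1/2}\,|W_{i\cdot}|\,|W_{\cdot i'}| .
\]
For small $g_0$, their sum over $\ell$ has $L^2$ norm $O(n^{-1/2})$. So does the direct weight $W_{ii'}$.

The two-edge walks $i'\to j\to i$ give a sum of independent terms, with total variance $O(1/n)$. For $(i,i')=(\bar t,t')$ its mean is $\gamma K(t,t')$, where $\gamma=g^2(n-2m)/n$. For all other pairs, and in $\Gamma_0$, the mean is zero, because one of the two weights is independent of the other weight and the coefficient.

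By Chebyshev's inequality and a union bound, with high probability all entries of $\Gamma_0$ and of $\Gamma-\mathcal K$ have modulus at most $n^{-1/4}$, where
\[
\mathcal K=\begin{pmatrix}0&0\\\gamma K&0\end{pmatrix}.
\]
We have $\mathcal K^2=0$ and $\|\mathcal K\|\le m$. Solving (\ref{eq:sweep}) shows that the forward sweep has the matrix $-\mathcal K+O(m^3n^{-1/4})$.

The {\it backward sweep} uses the partitions for $\xi_t=\sqrt n\,G_{tj}$ and $\zeta_t=\sqrt n\,G_{j\bar t}$. For $t=m,\dots,1$ it updates $\bar t$, then $t$, and then relaxes the bath neurons for which $t$ begins a block. The walk $\bar t\to j\to t'$ is counted exactly when $t'$ lies in an earlier block than $t$. The same argument therefore gives the matrix $-\mathcal K^\top+O(m^3n^{-1/4})$.

The composition of the two sweeps is $\mathcal K^\top\mathcal K+O(m^4n^{-1/4})$. By (A5), it has an eigenvalue within $O(m^5n^{-1/4})=o(1)$ of
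\[
\gamma^2\|K\|^2\ge(cg^2\log\log n)^2\ge2 .
\]
Now apply (\ref{eq:eig}). $\Box$

\section{Characterization of the Critical Gain}\label{s:main}

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property. Consider the IF network of Section~\ref{ss:model} with Gaussian weights of gain $g=g_n\in(0,1]$.
\begin{itemize}
\item[i)] If $g\le c/\sqrt{\log\log n}$, then with high probability the network is robust, and (\ref{eq:robust}) holds with $A=2n^{10n}$.
\item[ii)] If $g\ge C/\sqrt{\log\log n}$, then with high probability the network is fragile.
\end{itemize}
\end{theorem}

\noindent Proof.
Combine Propositions~\ref{prop:char}, \ref{prop:upper} and~\ref{prop:lower}. $\Box$

\begin{theorem}\label{th:det}
There is an absolute constant $c>0$ such that, for $n\ge2$, every zero-diagonal $W\in\R^{n\times n}$ with $\|W\|\le c/\log n$ is robust. For all large $n$ there is a fragile zero-diagonal $W$ with $\|W\|\le4/\log n$.
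\end{theorem}

\noindent Proof.
For large $n$, the first claim follows from Propositions~\ref{prop:char} and~\ref{prop:det}. For the finitely many remaining $n$, add isolated neurons and decrease $c$. The second claim is the example of Section~\ref{ss:example}. $\Box$

\section{Conclusion}

For IF networks with instantaneous Gaussian coupling and arbitrary continuous inputs, the discrepancy bound of threshold-based sampling holds up to a gain of order $(\log\log n)^{-1/2}$ and fails beyond that order. This is almost a factor $\sqrt n$ more than criteria based on absolute weights allow. At the same time, for every fixed $0<g<1/2$, large rate networks are with high probability contractions while the spiking networks with the same weights are fragile.

We have not determined a sharp constant in the transition or the true growth of $A$ with $n$. The critical gain for restricted inputs, such as noise or signals of bounded slope, also remains open.

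\section*{Appendix A}

We use the following standard results.
\begin{itemize}
\item[(A1)] $\Prob(\|G\|>2+t)\le e^{-nt^2/2}$ for $t\ge0$~\cite{DS01}. Hence $(\E\|G\|^q)^{1/q}\le C(1+\sqrt{q/n})$ for $q\ge1$, and Gaussian weights satisfy $\|W\|\le3g$ with high probability.
\item[(A2)] For $q\ge2$ and a locally Lipschitz function $F$ of $G$ with polynomially bounded gradient, $\|F-\E F\|_{L^q}\le C\sqrt{q/n}\,\big\||\nabla F|\big\|_{L^q}$~\cite{Pis86}.
\item[(A3)] Suppose a finite family of bounded intervals $E$ satisfies $\sum_{E\subseteq K}|E|\le\Lambda|K|$ for all intervals $K$. Then $\|\sum_Ea_E|E|^{-1/2}1_E\|_{L^2}^2\le C\Lambda\sum_Ea_E^2$. This is the dual form of Carleson's embedding theorem~\cite[Ch.~II]{Stein93}.
\item[(A4)] Every finite matrix with entries $1/(t-t')$ for integers $t\ne t'$ and zero diagonal has norm at most $\pi$. This is Hilbert's inequality~\cite{HLP}.
\item[(A5)] If $S$ is a symmetric $d\times d$ matrix and $R$ is arbitrary, each eigenvalue of $S$ is within $2d\|R\|$ of an eigenvalue of $S+R$. This follows from the Bauer--Fike theorem and continuity of the eigenvalues of $S+\tau R$ for $0\le\tau\le1$.
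\end{itemize}

\end{document}
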